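# Online blind calibration with a fixed matrix: Memory lower bounds and a matching algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabrié, Barbier, Krzakala and Zdeborová proposed an online message passing algorithm for blind calibration, and observed that it needs more samples than its offline version. We determine how much of this loss is forced by limited memory. We consider noiseless gain calibration with one fixed Gaussian matrix, measurement rate $\alpha$, and Gauss–Bernoulli signals of density $\rho<\alpha$. The goal is to find almost all gains, up to a common factor, to nearly machine precision. The dimension tends to infinity before the word length does, and computation is unrestricted. Offline calibration then takes about $P_*=\alpha/(\alpha-\rho)$ samples. We prove that with $B\ge2$ words of memory per sensor the optimal number is $\Theta(P_*+P_*^2/B)$, with universal constants. Our algorithm runs in polynomial time when $\rho=1$. We also prove that, as $\alpha$ decreases to the threshold for offline calibration from $p$ samples, the memory needed to succeed online with $p$ samples tends to exactly $p-1$ words per sensor. This is the cost of storing the raw data.

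## 1 Introduction

A compressed sensing device with unknown sensor gains can be calibrated from the signals that it measures. It observes
$$y_t=(Wx_t)/s,\qquad t=1,\dots,P,$$
where $W\in\mathbb R^{M\times N}$ is known, the sparse signals $x_t$ and the calibration variables $s\in\mathbb R^M$ are unknown, and the division is entrywise. Gribonval, Chardon and Daudet [2] treated this problem by convex optimization. Schülke and collaborators [3, 4] treated it by approximate message passing (cal-AMP). With $\alpha=M/N$ and signal density $\rho$, a count of equations and unknowns gives the condition
$$P\ge P_*:=\frac{\alpha}{\alpha-\rho},\qquad\text{that is,}\qquad \alpha\ge\alpha_{\min}(P):=\frac{\rho P}{P-1}.$$
Li, Lee and Bresler [5] proved that counting is exact for generic signals in a known subspace. Ling and Strohmer [6] analyzed least squares estimators. These works all use the samples jointly.

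Gabrié, Barbier, Krzakala and Zdeborová [1] introduced online cal-AMP, which keeps only two numbers per sensor between samples, and derived its State Evolution (SE). In their simulations it needs more samples than offline cal-AMP. This leaves open whether the loss is due to the algorithm or to the memory constraint.

Memory lower bounds are known for parity learning [7] and linear regression [8, 9]. The closest result is [9]: with $O(M^2)$ bits, solving independent Gaussian equations in $M$ unknowns to accuracy $\varepsilon$ takes $\Omega(M\log(1/\varepsilon))$ equations. A calibration sample supplies $M/P_*$ linear equations on $s$, so one might expect that $P_*\log(1/\varepsilon)$ samples are needed. But these equations are all built from one fixed matrix and one vector, and the answer is different.

We work in the noiseless gain model of [1], with readings rounded to precision $\varepsilon$ and words of $\log_2(1/\varepsilon)$ bits. We let $N\to\infty$ and then $\varepsilon\to0$, and ask for almost all gains up to scale. Section 2 gives the definitions. Put $p=\lfloor P_*\rfloor+1$. Our contributions are as follows.

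- In Section 3.1 we show that the SE of online cal-AMP converges at most geometrically. It therefore needs $\Omega(\log(1/\varepsilon))$ samples.
- In Section 3.2 we give an algorithm whose sample count does not depend on $\varepsilon$. With two words per sensor it uses $2p(p-1)$ samples. It is polynomial for $\rho=1$ and searches over supports for $\rho<1$.
- In Section 4.2 we prove a matching lower bound for all algorithms. For $B\ge2$ words per sensor, the optimal sample count satisfies
$$\max\Big\{P_*,\frac{P_*^2}{50B}\Big\}\le P_{\rm on}(B)\le 2P_*+\frac{8P_*^2}{B}.\tag{1}$$
- In Section 4.3 we show, for non-integer $P_*$, that succeeding with $p$ samples takes at least $2p-1-p^2/P_*$ words per sensor. As $\alpha\downarrow\alpha_{\min}(p)$ this tends to $p-1$, which is also sufficient.

The algorithm adapts classical iterative refinement [10]. Section 4.2 uses the backward propagation of local mass from [9], whose expansion in independent copies has a predecessor in [8]. Those proofs integrate over fresh Gaussian rows, which are absent here. Lemmas 3 and 4 supply the estimates that we need for a fixed matrix.

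As for notation, $u\circ w$ is the entrywise product, $u_I$ is the restriction to $I$, and $\mathbb R^I$ is the space of vectors supported on $I$. We write $[u]_\eta$ for entrywise rounding to $\eta\mathbb Z$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|=|\cdot|/\sqrt M$. Distances between high-dimensional vectors refer to $\|\cdot\|$. For a matrix with a bounded number of columns, $\sigma(\Xi)=\min_{|v|=1}\|\Xi v\|$. Constants $C$ may change from line to line and depend on fixed parameters, but never on $N$ or $\varepsilon$. "With high probability" (w.h.p.) refers to $N\to\infty$.

## 2 Offline calibration revisited

### 2.1 Model of calibration with finite memory

Fix $0<\rho\le1$, $\alpha>\rho$ and $0<a<b$, and let $M=\lfloor\alpha N\rfloor$. The matrix $W$ has i.i.d. $\mathcal N(0,1/N)$ entries and is drawn once. The vector $s$ is uniform on $\Omega=[a,b]^M$. The entries of the signals are i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. All these variables are independent, and
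$$z_t=Wx_t,\qquad y_t=[z_t/s]_\varepsilon .$$

An *online algorithm with $S$ bits* has a state $q_t$ taking at most $2^S$ values. The state $q_t$ is an arbitrary measurable function of $(t,q_{t-1},y_t,W)$, and the output $\hat s$ is a function of $(q_P,W)$. An independent random seed is allowed. Neither $W$ nor the workspace used within one update is charged to the memory.

The algorithm *$\delta$-succeeds* if, for some $\lambda\in\mathbb R$,
$$|\lambda\hat s_\mu-s_\mu|\le\varepsilon^{1-\delta}\quad\text{for all but }\delta M\text{ sensors }\mu.$$
The factor $\lambda$ accounts for the scale ambiguity between gains and signals.

The pair $(P,B)$ is *achievable* if, for every $\delta>0$ and every small enough $\varepsilon$, some sequence of algorithms with $P$ samples and
$$S\le(B+\delta)M\log_2(1/\varepsilon)$$
$\delta$-succeeds w.h.p. We let $P_{\rm on}(B)$ be the least such $P$.

### 2.2 Gaussian estimates

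**Volumes.** For $j\le CM$, a $j$-dimensional ball of radius $r$ has volume at most $C^Mr^j$. For $r'\le r$ it has an $r'$-net of size $(3r/r')^j$. We count lattice points through the volume of the cubes around them. In particular, a ball of radius $r$ in $\mathbb R^M$ is covered by $C^M$ cubes of radius $r$, meaning translates of $[-r,r]^M$. This gives the following covering bound.

**(V)** For $r'\le r$, the points of a cube of radius $r$ within distance $r'$ of a subspace of dimension at most $f$ are covered by $C^M(r/r')^f$ cubes of radius $r'$.

**Small balls.** Let $\Xi$ and $F$ be fixed matrices with $j$ columns, and suppose $\sigma(\Xi)\ge\theta$. The density of $(W\Xi)_I$ is at most $(C/\theta)^{j|I|}$. Hence
$$\mathbb P\big(\|(W\Xi-F)_I\|\le\tau\big)\le C^M(\tau/\theta)^{j|I|}.\tag{2}$$

Call an $M\times j$ matrix $U$ *$(\gamma,\kappa)$-spread* if, for every $v\in\mathbb R^j$ with $|v|=1$, at most $\gamma M$ entries of $Uv$ have absolute value below $\kappa$.

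**Lemma 1.** Fix $P$ and $\gamma>0$. There is $\kappa>0$ such that, w.h.p., $\|W\|_{\rm op}\le C$ and the following hold.

(a) If $|I|\ge|J|+\gamma M$, $t\le P$ and $\xi\in\mathbb Rx_t+\mathbb R^J$, then $\|(W\xi)_I\|\ge\kappa\|\xi\|$.

(b) If $|J|\ge|I|+\gamma M$ and $u\in\mathbb R^I$, then $\|(W^{\mathsf T}u)_J\|\ge\kappa\|u\|$.

(c) For $k\le P$, the matrix $Z=(z_1,\dots,z_k)$ is $(\gamma,\kappa)$-spread. For every traceless $k\times k$ matrix $A$, at least $M/2$ of its rows satisfy $\min_\lambda|Z_\mu A-\lambda Z_\mu|\ge\kappa|A|$.

*Proof.* The operator norm bound is standard. For (a), take a $\kappa$-net of the unit sphere of $\mathbb Rx_t+\mathbb R^J$, apply (2), and sum over the $2^{M+N}$ pairs $(I,J)$. The total is at most $C^M\kappa^{\gamma M-1}$, which tends to zero for small $\kappa$. The same argument for $W^{\mathsf T}$ gives (b).

For (c), the empirical law of the rows of $Z$ converges to $\mathcal N(0,\rho I_k)$. For a row $g$ with this law, $gv\ne0$ almost surely when $v\neq0$. Also $gA\notin\mathbb Rg$ almost surely when $A$ is traceless and nonzero. Both quantities in (c) are continuous away from $g=0$. Compactness of the unit spheres of $v$ and $A$ then gives a uniform $\kappa$. ∎

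### 2.3 Stability above the counting bound

Lemma 1(a) is the stability of calibrated compressed sensing for $\alpha>\rho$; compare [11]. We need a blind version. Its proof separates a low-entropy case from a generic one, in the manner of [12].

**Lemma 2.** There is $\gamma_0>0$ such that, for every $R$, the following holds w.h.p. for some $C$. Let $|I|\ge(1-\gamma_0)M$, and suppose $1/R\le|z_{i,\mu}|\le R$ for $\mu\in I$ and $i\le p$. Let $|J_i|\le(\rho+\gamma_0)N$. Then for all $e\in\mathbb R^I$ and $\xi_i\in\mathbb Rx_i+\mathbb R^{J_i}$,
$$\min_\lambda\|e-\lambda\mathbf 1_I\|\le C\max_{i\le p}\|(e\circ z_i-W\xi_i)_I\|.$$

*Proof.* Put $K=(\rho+\gamma_0)N+1$. Since $p>P_*$, we can choose $\gamma_0<1/4$ such that, for large $N$,
$$p(1-\gamma_0)M-M-pK\ge\gamma_0M,\qquad(1-2\gamma_0)M-K\ge\gamma_0M.\tag{3}$$
Subtracting $\lambda$ from $e$ and $\lambda x_i$ from $\xi_i$ leaves the residuals unchanged. So it suffices to exclude, for a small constant $\tau$, solutions with $e$ of mean zero, $\|e\|=1$, and all residuals at most $\tau$. For such a solution, Lemma 1(a) gives $\|\xi_i\|\le C$.

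Condition on $X=(x_1,\dots,x_p)$ and $Z=WX$. Then $W=ZX^++G\Pi$, where $X^+$ is the pseudoinverse, $\Pi$ projects onto the orthogonal complement of the columns of $X$, and $G$ is an independent matrix with the law of $W$. With $\Xi=(\xi_1,\dots,\xi_p)$ and $A=X^+\Xi$, we have $|A|\le C$ and
$$\|(\operatorname{diag}(e)Z-ZA-G\Pi\Xi)_I\|\le C\tau.\tag{4}$$

Let $E=\|(\operatorname{diag}(e)Z-ZA)_I\|$, and write $A=\lambda I_p+A_0$ with $A_0$ traceless. Row $\mu$ of this matrix is $(e_\mu-\lambda)Z_\mu-Z_\mu A_0$. Lemma 1(c) gives $|A_0|\le CE$, and then $1\le\|e-\lambda\mathbf 1_I\|\le CE$. By (4), some $i$ therefore has $\|\Pi\xi_i\|\ge1/C$. Now take constants $\tau\le\theta$.

*Case $\sigma(\Pi\Xi)\le\theta$.* Some unit $v$ has $\|(e\circ Zv-ZAv)_I\|\le C\theta$. Replace $(v,Av)$ by a point $(v',w')$ of a $\theta$-net of size $(C/\theta)^{2p}$. The matrix $Z$ is spread. So, outside $\gamma_0M$ coordinates determined by $v'$, the vector $e$ is within distance $C\theta$ of $(Zw')/(Zv')$.

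The pairs $(e,\xi_i)$ with these properties thus have a $C\theta$-net of size $(C/\theta)^{\gamma_0M+K+2p}$ that does not depend on $G$. By (2), the $i$th residual of a net point is at most $C\theta$ with probability at most $C^M\theta^{|I|}$. By (3), the union bound over the nets and all index sets is $C^M\theta^{\gamma_0M-2p}$. Fix $\theta$ so that this tends to zero.

*Case $\sigma(\Pi\Xi)>\theta$.* The pairs $(e,\Xi)$ have a $\tau$-net of size $(C/\tau)^{M+pK}$. Each point satisfies (4) with probability at most $C^M(\tau/\theta)^{p|I|}$. The union bound is $C^M\theta^{-pM}\tau^{\gamma_0M}$, which tends to zero for small $\tau$. ∎

## 3 Online algorithm and analysis

### 3.1 Rate of online cal-AMP

Without noise or rounding, the Bayes optimal online SE of [1] has the following scalar form. At step $k$, let $s$ be uniform on $[a,b]$. For $j\le k$, take independent $\omega_j\sim\mathcal N(0,\rho-V_j)$ and $\zeta_j\sim\mathcal N(0,1)$, and put
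$$y_j=(\omega_j+\sqrt{V_j}\,\zeta_j)/s,\qquad\mathcal D_k=(y_j,\omega_j)_{j\le k}.$$
The signal errors $V_1,\dots,V_{k-1}$ come from the earlier steps. The current error $V=V_k$ starts at $\rho$ and is iterated by
$$\hat m=V^{-1}\,\mathbb E\big[\mathbb E[\zeta_k\mid\mathcal D_k]^2\big],\qquad V\leftarrow\operatorname{mmse}(\alpha\hat m).$$
Here $\operatorname{mmse}$ is the Bayes error for one signal entry in a Gaussian channel with the given signal-to-noise ratio.

**Proposition 1.** There is $C=C(\alpha,\rho,a,b)$ such that $V_k\ge C^{-k}$ for all $k$. Moreover, any estimate based on $\mathcal D_k$ lies within $\varepsilon$ of $s$ with probability at most $C^k\varepsilon$.

*Proof.* In this proof constants do not depend on $k$. The posterior density of $s$ is proportional to $e^{-\sum_jU_j}$, with $U_j(s)=(sy_j-\omega_j)^2/(2V_j)-\log s$. At the true $s$,
$$U_j'=y_j\zeta_j/\sqrt{V_j}-1/s,$$
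which has $L^2$ norm at most $CV_j^{-1/2}$. Put $\Gamma_k=1+\sum_{j<k}V_j^{-1/2}$.

Let $\psi:[a,b]\to[0,1]$ be smooth and vanish at the endpoints. Integration by parts gives
$$y_k\,\mathbb E[\psi\zeta_k\mid\mathcal D_k]=\sqrt V\,\mathbb E\Big[\psi'+\psi/s-\psi\sum_{j<k}U_j'\;\Big|\;\mathcal D_k\Big].$$
Therefore, for every $\theta>0$,
$$\sqrt{V\hat m}\le\big\|(1-\psi\mathbf 1_{|y_k|>\theta})\zeta_k\big\|_{L^2}+C_\psi\sqrt V\,\Gamma_k/\theta.$$
Since $sy_k\sim\mathcal N(0,\rho)$, the first term can be made small by the choice of $\psi$ and $\theta$, uniformly in $k$ and $V$. So there is $c_0\in(0,\rho/2]$ such that $V\le c_0\Gamma_k^{-2}$ implies $\alpha V\hat m\le\rho/2$.

Revealing whether the signal entry is zero shows that the next iterate is at least
$$\frac{\rho}{1+\alpha\hat m}=\frac{\rho V}{V+\alpha V\hat m}.$$
This is at least $V$ when $V\le c_0\Gamma_k^{-2}$. It is always at least $\rho V/(\rho+\alpha)$, because $V\hat m\le1$. All iterates are therefore at least $\Gamma_k^{-2}/C$. Hence $\Gamma_{k+1}\le C\Gamma_k$, which proves the first claim.

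Finally, the supremum of the posterior density is at most $(b-a)^{-1}+\mathbb E[\,|\sum_jU_j'|\mid\mathcal D_k]$. Its expectation is at most $C\Gamma_{k+1}$, which proves the second claim. ∎

### 3.2 Online calibration by iterative refinement

**Algorithm.** Suppose the gains are known to accuracy $r$. To gain a further factor $\eta$, it is enough to keep each sample at precision $\eta$ and its residual at precision $r\eta$. Both need only short records. The constant $\gamma_0$ below comes from Lemma 2.

> **Algorithm 1** (parameters $m$ and $R$)
>
> Initialize $I=\{1,\dots,M\}$, $\hat s=\mathbf 1$ and $\eta=\varepsilon^{1/m}$. In round $j=1,\dots,m$, put $r=\eta^{j-1}$ and read $p$ new samples $y_1,\dots,y_p$.
>
> 1. When $y_i$ arrives, remove from $I$ all $\mu$ with $|y_{i,\mu}|\notin[1/R,R]$.
> 2. If $j=1$, set $\hat x_i=0$. Otherwise let $\hat x_i$ minimize $\|(\hat s\circ y_i-W\hat x_i)_I\|$ over vectors with at most $(\rho+\gamma_0/2)N$ nonzero entries.
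> 3. Record only $\operatorname{supp}\hat x_i$, $\ \tilde y_i=[(y_i)_I]_\eta$ and $g_i=[(\hat s\circ y_i-W\hat x_i)_I/r]_\eta$.
> 4. While processing $y_p$, minimize $\sum_i\|(g_i-e\circ\tilde y_i-W\xi_i)_I\|^2$. The minimum is over $e\in\mathbb R^I$ with zero sum, and over $\xi_i$ with $|\operatorname{supp}\xi_i\cup\operatorname{supp}\hat x_i|\le(\rho+\gamma_0)N$.
> 5. Set $\hat s\leftarrow[(\hat s-re)_I]_\varepsilon$ and erase the records.
>
> Output $\hat s$. Abort if the memory budget is ever exceeded.

For $\rho=1$ the support constraints are void, and every minimization is a least squares problem.

**Theorem 1.** For every integer $m\ge1$, the pair $\big(mp,\ 1+2(p-1)/m\big)$ is achievable. So is the pair $(p,\ p-1)$.

*Proof.* Given $\delta$, choose $R$ so that w.h.p. at most $\min(\gamma_0,\delta/2)M$ sensors are ever removed. On $I$, the entries of the $z_i$ are bounded above and below in absolute value. So Lemma 2 applies in every round.

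We show by induction that, at the start of each round,
$$\|(\hat s-\lambda s)_I\|\le Cr\quad\text{for some }\lambda\in[1/C,C].\tag{5}$$
This is clear in the first round.

**Supports.** In a later round, $\lambda x_i$ is feasible in step 2 and has residual at most $Cr$. Hence $\|g_i\|\le C$, and Lemma 1(a) gives $\|\hat x_i-\lambda x_i\|\le Cr$. All but $\gamma_0N/4$ nonzero entries of $x_i$ exceed a fixed positive constant in absolute value, and $\hat x_i$ vanishes on at most $Cr^2N$ of these. For small $\varepsilon$ we obtain
$$|\operatorname{supp}x_i\cup\operatorname{supp}\hat x_i|\le(\rho+\gamma_0)N.$$
This bound and $\|g_i\|\le C$ also hold in the first round.

**Contraction.** Take $I$ at the end of the round, and define $\lambda'$ by $\sum_{\mu\in I}(\hat s_\mu-\lambda's_\mu)=0$. In the first round $\lambda'\in[1/b,1/a]$. In later rounds $|\lambda'-\lambda|\le Cr$. Put
$$e^*=(\hat s-\lambda's)_I/r,\qquad\xi_i^*=(\lambda'x_i-\hat x_i)/r.$$
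These are feasible in step 4, and $\|e^*\|\le C$. On $I$ we have the identity
$$(\hat s\circ y_i-W\hat x_i)/r=e^*\circ y_i+W\xi_i^*+\lambda'(s\circ y_i-z_i)/r.$$
The last term has norm at most $C\varepsilon/r\le C\eta$. So $(e^*,\xi^*)$ has residuals at most $C\eta$ in step 4, and so does the minimizer $(e,\xi)$.

Let $e'=e-e^*$. Since $\tilde y_i$ is entrywise within $\eta$ of $z_i/s$,
$$\big\|\big((e'/s)\circ z_i-W(\xi_i^*-\xi_i)\big)_I\big\|\le C\eta(1+\|e'\|).$$
Apply Lemma 2 with $J_i=\operatorname{supp}\xi_i\cup\operatorname{supp}\hat x_i$. It gives $\|e'-\lambda''s_I\|\le C\eta(1+\|e'\|)$ for some $\lambda''$. As $e'$ has zero sum and $s\ge a$, the same bound holds for $|\lambda''|$. For small $\varepsilon$ this forces $\|e'\|\le C\eta$. Now $\hat s-re=\lambda's-re'$ on $I$, so (5) holds with $r\eta$ in place of $r$.

After $m$ rounds the error is at most $C\varepsilon$. By Markov's inequality, at most $C\varepsilon^{2\delta}M$ sensors of $I$ have $|\hat s_\mu/\lambda-s_\mu|>\varepsilon^{1-\delta}$. Thus the algorithm $\delta$-succeeds.

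**Memory.** Between samples we keep $I$, $\hat s$ and at most $p-1$ records. Each stored vector is a lattice point in a ball of radius $C$. The total is
$$\Big(1+\frac{2(p-1)}m\Big)M\log_2(1/\varepsilon)+CM\quad\text{bits}.$$
When $m=1$ we have $g_i=\tilde y_i$, and $\hat s=\mathbf 1$ needs no storage until the records are erased. Then $p-1$ words per sensor suffice. ∎

For $B\ge2$, take $m=\lceil2(p-1)/(B-1)\rceil\le1+4(p-1)/B$. Since $p-1\le P_*$ and $p\le2P_*$, this proves the upper bound in (1).

## 4 Lower bounds for online algorithms

Each proof below shows that, when the stated inequality fails, the success probability tends to zero for some $\delta>0$ and all small $\varepsilon$.

### 4.1 Counting compatible samples

Condition on the seed, on $W$, and on the supports $J_t$ of the signals. We may assume that $\big||J_t|-\rho N\big|\le N^{2/3}$, and that $W$ has the high-probability properties in our lemmas.

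Let $\Pi_J$ project onto the orthogonal complement of $W\mathbb R^J$. Write $\Pi_t=\Pi_{J_t}$, and let $\mathcal K_t$ be its range. Then
$$c_t:=\dim\mathcal K_t=c+o(M),\qquad c:=M/P_*.$$
Since $\varepsilon$ is fixed as $N\to\infty$, factors $\varepsilon^{o(M)}$ can be absorbed into $C^M$.

For a constant $R$, all samples lie w.h.p. in $\mathcal Y=\{y\in\varepsilon\mathbb Z^M:\|y\|\le R\}$. We count other runs as failures. Note that $|\mathcal Y|\le C^M\varepsilon^{-M}$.

Write $y\sim_ts$ if $\|\Pi_t(s\circ y)\|\le b\varepsilon$. The event $y_t=y$ implies $\|Wx_t-s\circ y\|\le b\varepsilon$. By Lemma 1(a), it confines $x_t$ to a ball of radius $C\varepsilon$ in $\mathbb R^{J_t}$. Therefore
$$\mathbb P(y_t=y\mid s)\le C^M\varepsilon^{M-c_t}\,\mathbf 1\{y\sim_ts\}.\tag{6}$$

Let $h_{t,q}(s)$ be the probability of $\delta$-success when the algorithm is started in state $q$ after sample $t$ and the calibration vector is $s$. Set it to zero outside $\Omega$.

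The terminal function $h_{P,q}$ is supported within distance $\varepsilon^{1-\delta}$ of at most $2^M$ subspaces $\mathbb R\hat s+\mathbb R^I$ with $|I|\le\delta M$. Hence, for every cube $Q$ of radius $r$ and every $D\in[\delta M+1,M]$,
$$\int_Qh_{P,q}\le C^M\varepsilon^{(1-\delta)(M-D)}r^D.\tag{7}$$
For $r\ge\varepsilon^{1-\delta}$ this follows from (V). For smaller $r$ it follows from $h_{P,q}\le1$.

Take $Q=\Omega$ and $D=\delta M+1$ in (7), and sum (6) over the remaining samples. This gives
$$\int h_{t,q}\le C^M\varepsilon^{(1-2\delta)M-(P-t)c}.\tag{8}$$
The case $t=0$ shows that achievability requires $P\ge P_*$. The case $t=P$, summed over the $2^S$ final states, shows that it requires $B\ge1$.

### 4.2 The quadratic law

**Theorem 2.** If $(P,B)$ is achievable, then for all integers $k,n\ge1$,
$$\Big\lceil\frac Pk\Big\rceil B\ge n\Big(1-\frac{k+n}{P_*}\Big).$$
In particular $PB\ge P_*^2/50$.

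We process blocks of $k$ samples and use $n$ replicas of $s$. Assume $k+n<P_*$, since otherwise the inequality is trivial. Pad the stream with ignored samples so that $k$ divides $P$. Take $\delta<\gamma$ small enough that $D:=(k+n)c+3\gamma M\le M$. Following [9], define
$$H_t=\max_q\ \sup_{r>0}\ \sup_{Q\text{ of radius }r}\ r^{-D}\int_Qh_{t,q}.$$

Fix a block, number its samples $1,\dots,k$, and put $d=c_1+\dots+c_k$. For $Y\in\mathcal Y^k$ let
$$\Omega_Y=\{s\in\Omega:\ y_i\sim_is\text{ for all }i\le k\}.$$

**Lemma 3.** Suppose that $h\ge0$ has integral at most $Hr^D$ on every cube of radius $r$, for all $r>0$. Then for every cube $Q$ of radius $r$,
$$\sum_{Y\in\mathcal Y^k}\Big(\int_{Q\cap\Omega_Y}h\Big)^n\le C^MH^n\,\varepsilon^{nd-kM}\,r^{nD-(n-1)d}.$$

*Proof.* **Kernel vectors are spread.** Let $u\in\mathcal K_i$ with $\|u\|=1$, and let $I=\{\mu:|u_\mu|\ge\kappa_1\}$. Suppose that $|I|\le|J_i|-\gamma M$. Since $(W^{\mathsf T}u)_{J_i}=0$, Lemma 1(b) gives
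$$\kappa(1-\kappa_1)\le\|(W^{\mathsf T}u_I)_{J_i}\|=\|(W^{\mathsf T}u_{I^c})_{J_i}\|\le C\kappa_1.$$
This is false for a small constant $\kappa_1$. So $|I^c|\le c_i+\gamma M$.

**Inverse distances.** Let $F$ be a subspace of dimension at most $(n-1)c_i$. The subspace $F'=\{w:(w\circ u)_I\in F_I\}$ has dimension at most $f=nc_i+\gamma M$, and
$$\operatorname{dist}(s\circ u,F)\ge\kappa_1\operatorname{dist}(s,F').$$
By (V), the part of $Q$ within $2^{-l}r$ of $F'$ has $h$-mass at most $C^MHr^D2^{-l(D-f)}$. For large $N$ we have $D-f-d\ge1$. Summing over $l\ge0$ gives
$$\int_Qh(s)\operatorname{dist}(s\circ u,F)^{-d}\,ds\le C^MHr^{D-d}.\tag{9}$$

**Replicas.** Fix $s_1,\dots,s_n\in Q\cap\Omega$, and let $F_{ij}=\sum_{l<j}s_l\circ\mathcal K_i$. Consider the map that sends $u\in\mathcal K_i$ to the projection of $s_j\circ u$ on $F_{ij}^\perp$, and let $\Delta_{ij}$ be the product of its singular values. By Gram–Schmidt, the map $y\mapsto(\Pi_i(s_j\circ y))_{j\le n}$ into $\mathcal K_i^n$ has Jacobian $\prod_j\Delta_{ij}$. Comparing lattice points with volume,
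$$\#\{y\in\mathcal Y:\ y\sim_is_j\text{ for all }j\}\le C^M\varepsilon^{nc_i-M}\prod_{j\le n}\Delta_{ij}^{-1}.\tag{10}$$

We have $\Delta_{i1}\ge a^{c_i}$. For $j\ge2$, computing the volume of an ellipsoid in polar coordinates gives
$$\Delta_{ij}^{-1}=\mathbb E\operatorname{dist}(s_j\circ u_i,F_{ij})^{-c_i},$$
where $u_i$ is uniform on $\{u\in\mathcal K_i:\|u\|=1\}$. Take the $u_i$ independent, and bound each distance below by the smallest one. Then
$$\prod_{i\le k}\Delta_{ij}^{-1}\le\sum_{i\le k}\mathbb E\operatorname{dist}(s_j\circ u_i,F_{ij})^{-d}.$$

Now expand the $n$th power in the lemma and apply (10) to each sample. Integrate over $s_n,\dots,s_2$ in this order, using (9) each time. The last integral, over $s_1$, contributes at most $C^MHr^D$. ∎

*Proof of Theorem 2.* Fix a state $q$ at the start $t$ of the block, and a cube $Q$ of radius $r$ containing a point $s_0\in\Omega$. Put $f_{q'}(Y)=\int_{Q\cap\Omega_Y}h_{t+k,q'}$. By (6),
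$$\int_Qh_{t,q}\le C^M\varepsilon^{kM-d}\sum_Y\max_{q'}f_{q'}(Y).$$
If $\Omega_Y$ meets $Q$, then $\|\Pi_i(s_0\circ y_i)\|\le C\max(r,\varepsilon)$ for every $i$. By volume comparison, the number of such $Y$ is at most $C^M\max(r,\varepsilon)^d\varepsilon^{-kM}$.

For $r<\varepsilon$, this count already gives $\int_Qh_{t,q}\le C^MH_{t+k}r^D$. For $r\ge\varepsilon$, use Hölder's inequality, the bound $\max_{q'}f_{q'}^n\le\sum_{q'}f_{q'}^n$, and Lemma 3:
$$\int_Qh_{t,q}\le C^M\varepsilon^{kM-d}\big(r^d\varepsilon^{-kM}\big)^{1-1/n}\big(2^SH_{t+k}^n\varepsilon^{nd-kM}r^{nD-(n-1)d}\big)^{1/n}=C^M2^{S/n}H_{t+k}\,r^D.$$
Thus $H_t\le C^M2^{S/n}H_{t+k}$.

The success probability is at most $C^MH_0$. By (7), this is at most $(C\varepsilon^\chi)^M$, where
$$\chi=(1-\delta)\Big(1-\frac{k+n}{P_*}-3\gamma\Big)-\Big\lceil\frac Pk\Big\rceil\frac{B+\delta}n.$$
If the claimed inequality fails, then $\chi>0$ for small $\gamma$ and $\delta$. The bound then tends to zero for every small $\varepsilon$.

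It remains to deduce $PB\ge P_*^2/50$. If $P_*\le50$, it follows from $P\ge P_*$ and $B\ge1$. Otherwise take $k=n=\lfloor P_*/3\rfloor\ge0.3P_*$. Since $P\ge3k$, we have $\lceil P/k\rceil\le4P/(3k)$. Hence $PB\ge k^2/4\ge P_*^2/50$. ∎

This completes the proof of (1).

### 4.3 Exact memory at the offline threshold

Theorem 2 needs $k+n<P_*$. For an exact result, the number of samples and the number of replicas must both be close to $P_*$. We use a rank estimate that is uniform over all spread tuples, so that the replicas may depend on $W$.

**Lemma 4.** Fix $j\ge1$, $\gamma>0$ and $R$. There is $\beta\ge2$ such that, for each small enough fixed $\kappa$, the following holds w.h.p. Let $U=(u_1,\dots,u_j)$ be any $(\gamma,\kappa)$-spread matrix with $\|u_i\|\le R$. Let $J_1,\dots,J_j$ be any sets of size at most $\rho N+N^{2/3}$, and let $|I|\le(j/P_*-\gamma)M$. Then the map
$$T:\ \mathbb R^I\ni w\longmapsto\big(\Pi_{J_i}(u_i\circ w)\big)_{i\le j}$$
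has at most $3\gamma M$ singular values below $\kappa^\beta$. Consequently, for $\varepsilon\le\kappa^\beta$ and any vector $g$,
$$\operatorname{vol}\{w\in\mathbb R^I:\|w\|\le C,\ \|Tw-g\|\le C\varepsilon\}\le C^M(\varepsilon/\kappa^\beta)^{|I|-3\gamma M}.\tag{11}$$

*Proof.* Put $\ell=\lceil(j+2)/\gamma\rceil$, $\beta=j\ell+1$ and $\tau=\kappa^\beta$. The constants below do not depend on $\kappa$. Suppose that $\|Tw\|\le\tau\|w\|$ on a subspace $E$ of dimension above $3\gamma M$.

Choose $w_1,\dots,w_\ell\in E$ successively. At step $l$, require each $u_i\circ w_l$ to be orthogonal to all earlier products $u_{i'}\circ w_{l'}$. This leaves a subspace of dimension at least $3\gamma M-\ell j^2\ge2\gamma M$. Let $w_l$ be an extreme point of its intersection with $[-1,1]^I$. Then at least $2\gamma M$ entries of $w_l$ equal $\pm1$.

Since $U$ is spread, $\|(Uv)\circ w_l\|\ge\kappa\sqrt\gamma\,|v|$ for all $v$. By orthogonality, the matrix $\Phi$ of the $j\ell$ products $u_i\circ w_l$ has $\sigma(\Phi)\ge\kappa\sqrt\gamma$.

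Each product is within $\tau$ of $W\xi_{il}$ for some $\xi_{il}\in\mathbb R^{J_i}$. By Lemma 1, the matrix $\Xi$ of these vectors satisfies
$$\|\Xi\|\le C,\qquad\sigma(\Xi)\ge\kappa/C,\qquad\|W\Xi-\Phi\|\le C\tau.$$
Take $\tau$-nets for the $u_i$ and $\xi_{il}$ in $\|\cdot\|$, and for the $w_l$ in the supremum norm. Together they have $(C/\tau)^{jM+\ell|I|+j\ell\rho N+o(M)}$ points, and passing to them preserves the three displayed bounds.

Apply (2) to each net point, and sum over the nets and index sets. Since $j(M-\rho N)-|I|\ge\gamma M-o(M)$, the total probability is at most
$$C^M\kappa^{-j\ell M}\tau^{(\ell\gamma-j)M-o(M)}\le C^M\kappa^{-j\ell M}\tau^M=(C\kappa)^M.$$
This tends to zero for small $\kappa$. The bound (11) follows by working in the singular basis of $T$. ∎

**Theorem 3.** Suppose that $P_*$ is not an integer, so that $p-1<P_*<p$. If $(P,B)$ is achievable, then
$$B\ge2p-1-\frac{pP}{P_*}.$$
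In particular, the least memory $B_{\min}$ that achieves the offline sample count $p$ satisfies
$$p-1-p\Big(\frac p{P_*}-1\Big)\le B_{\min}\le p-1,$$
and $B_{\min}\to p-1$ as $\alpha\downarrow\alpha_{\min}(p)$.

*Proof.* The upper bound is part of Theorem 1. For the lower bound we may assume $P\ge p$, by (8). Put $k=p-1$. Let $Y$ denote the first $k$ samples, and $q(Y)$ the state that they produce.

Choose $\gamma>0$ with $k/P_*<1-\gamma$ and $p/P_*>1+\gamma$. Let $\beta$ be given by Lemma 4 for $j=p$, this $\gamma$, and norm bound $b$. Set
$$\kappa=\varepsilon^{\gamma/\beta},\qquad\gamma'=\gamma^2/(8\beta).$$
By Lemma 1(c), $Y$ is w.h.p. $(\gamma',\kappa')$-spread for a constant $\kappa'$ independent of $\varepsilon$. Count other runs as failures. By (6), the success probability is at most
$$C^M\varepsilon^{k(M-c)}\sum_{Y\text{ spread}}f(Y),\qquad f(Y)=\int_{\Omega_Y}h_{k,q(Y)}.\tag{12}$$

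**Good replicas nearly determine the samples.** Call $(s_1,\dots,s_p)\in\Omega^p$ *good* if it is $(\gamma,\kappa)$-spread. Apply (11) to a good tuple, with $I=\{1,\dots,M\}$ and all supports equal to $J_t$. As $\kappa^\beta=\varepsilon^\gamma$, at most $C^M\varepsilon^{-4\gamma M}$ points $y\in\mathcal Y$ satisfy $y\sim_ts_i$ for every $i$. Therefore
$$\#\{Y:\ s_1,\dots,s_p\in\Omega_Y\}\le C^M\varepsilon^{-4k\gamma M}.\tag{13}$$

**Most replicas are good.** Fix a spread $Y$ and a subspace $F$ of dimension at most $p$. Consider the $s\in\Omega_Y$ that agree to within $\sqrt p\,\kappa$ with some vector of $F$ on some set $I_0$ of $\lceil\gamma M\rceil$ coordinates.

For each $I_0$, choose a disjoint set $I$ of size $\lfloor kc-\gamma'M\rfloor$. This is possible because $k/P_*<1-\gamma$. By (V) in $\mathbb R^{I_0}$, the vector $s_{I_0}$ ranges over a volume at most $C^M\kappa^{\gamma M-p}$.

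Next fix all coordinates outside $I$, and apply (11) with $U=Y$ and parameters $(\gamma',\kappa')$. It shows that $s_I$ ranges over a volume at most $C^M\varepsilon^{kc-4\gamma'M}$. Summing over $I_0$, the set under consideration has volume at most
$$\nu:=C^M\varepsilon^{kc+\gamma^2M/(2\beta)}.$$

If a tuple is not good, some unit combination $\sum_iv_is_i$ is smaller than $\kappa$ in absolute value on more than $\gamma M$ coordinates. Some $i$ has $|v_i|\ge p^{-1/2}$. Then $s_i$ belongs to the set above, with $F$ the span of the other replicas. So in the expansion of $f(Y)^p$, the tuples that are not good contribute at most $p\nu f(Y)^{p-1}$. When $f(Y)\ge2p\nu$, the good tuples contribute at least half.

**Closing the bound.** The terms of (12) with $f(Y)<2p\nu$ sum to at most $C^M\varepsilon^{\gamma^2M/(2\beta)}$, which tends to zero for small $\varepsilon$. For the other terms, (13) and (8) give
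$$\sum_Yf(Y)^p\le C^M\varepsilon^{-4k\gamma M}\sum_q\Big(\int h_{k,q}\Big)^p\le C^M2^S\,\varepsilon^{-4k\gamma M+p(1-2\delta)M-p(P-k)c}.$$
There are at most $C^M\varepsilon^{-kM}$ values of $Y$. By Hölder's inequality, the $p$th power of their contribution to (12) is at most
$$C^M\varepsilon^{pk(M-c)-(p-1)kM}\sum_Yf(Y)^p\le C^M2^S\,\varepsilon^{M(k+p-pP/P_*-4k\gamma-2p\delta)}.$$
Recall that $2^S\le\varepsilon^{-(B+\delta)M}$. If $B<2p-1-pP/P_*$, choose $\gamma$ and $\delta$ small, and then $\varepsilon$ small. The right side then tends to zero. ∎

## 5 Conclusion

For noiseless gain calibration at high precision, the gap between online and offline calibration has two parts. The factor $\log(1/\varepsilon)$ in the SE of online cal-AMP can be removed while keeping two words per sensor. A slowdown of order $1+P_*/B$ cannot be removed by any algorithm. At the threshold $\alpha_{\min}(p)$, an algorithm that uses only $p$ samples needs as much memory, to leading order, as one that stores the first $p-1$ of them.

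Several questions remain open. We have not determined the leading constant in (1). For $\rho<1$ our algorithm searches over supports, and it would be useful to know at which rates message passing can replace this search. Finally, the results concern small $\varepsilon$, and the corresponding tradeoff at a fixed positive noise level is not addressed here.
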